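# The Cost of Evaluating a Mixture of Probabilistic Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to evaluate Singer's mixture of all suffix tree transducers on $n$ input-output pairs. Assuming the Orthogonal Vectors conjecture, we show that the exponent 2 in the original running time is optimal. This holds for binary inputs and $n^\gamma$ output symbols, for any fixed $\gamma\in(0,1]$, when predictions are required to $(C/\gamma)\log n$ bits and the constant $C$ is allowed to be large. An online algorithm shows that this relation between alphabet and precision is tight up to constants: $k\le n$ output symbols and $b\ge\log n$ bits cost time $n2^{O(\sqrt{b\log k})}$. We also separate transduction from compression. When each input is the previous output, the mixture with add-½ estimators can be evaluated in time $nb^{O(1)}$ for every $k\le n$.

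## 1 Introduction

Mixtures of context trees are a basic tool for predicting and compressing sequences [12, 6]. Singer [9] carried them over to supervised learning, where the context is read from an input sequence and the predicted symbols form a separate output sequence. His algorithm averages over an infinite pool of transducers, and he devised a second mixture to cope with large output alphabets. Each step walks along a whole branch of the tree, so the running time is quadratic in the sample size $n$.

Earlier work on unbounded depth addresses other costs. In [11] the storage of the mixture is reduced to linear, and in [8] linear time is achieved by a two-pass code that selects a single tree. We know of no earlier superlinear lower bound for evaluating the mixture.

In this paper we determine when the quadratic time can be avoided. Let $k\le n$ be the number of output symbols and $b\ge\log n$ the number of bits of relative precision. Our results are as follows, with $\delta\in(0,1)$ arbitrary and $C$ depending on $\delta$ and on the prior.

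| Setting | Time |
|---|---|
| $k\le n^\gamma$, $b=\beta\log n$, $\beta\gamma\ge C$ | not $O(n^{2-\delta})$ |
| $k\le n^\gamma$, $b=\beta\log n$ | $n^{1+O(\sqrt{\beta\gamma})}$ |
| $k\le C\log n$, $b=\log^2 n$ | not $O(n^{2-\delta})$ |
| $k=O(\log n)$, $b=O(\log^2n)$, with either $O$ replaced by $o$ | $n^{1+o(1)}$ |
| input equals previous output, add-½ estimator | $nb^{O(1)}$ |

The lower bounds assume the Orthogonal Vectors conjecture. They hold for binary inputs, for both estimators of [9], and for algorithms that see the whole sample in advance. They concern the predictions of this mixture, and do not exclude a faster, different predictor with a similar loss bound. The upper bounds are unconditional.

The closest hardness results are those for accurate kernel computations [2] and attention [1], where an arbitrary set of vectors can be supplied as input. A transducer gives much less freedom. Its count vectors are nested along a branch, they change by one symbol at a time, and the prior suppresses depth exponentially. Our construction uses the outputs to cancel the prior, and a signed average of several runs to remove the unwanted counts. The algorithms borrow preferred paths from [10] and hierarchical polynomial expansions from the fast multipole method [4].

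## 2 The Mixture and Its Predictions

Let $k=|\Sigma_{out}|$, with $2\le k\le n$, and fix a rational prior parameter $\alpha\in(0,1)$. Constants may depend on $\alpha$, and logarithms are binary. For a vector $a$ of output counts, write $|a|$ for the sum of its entries. Let $e_c$ be the unit vector of symbol $c$, and let $(u)_j=u(u+1)\cdots(u+j-1)$. Define

$$K_\kappa(a)=\frac{\prod_c(1/2)_{a(c)}}{(\kappa)_{|a|}} .$$

The *add-½ estimator* [7] gives a sequence with counts $a$ the probability $K(a)=K_{k/2}(a)$. The *sub-alphabet estimator* of [9] has $K(0)=1$ and, when $a$ has $\nu\ge1$ positive entries,

$$K(a)=\frac1k\sum_{i=\nu}^{k}\frac{\binom{k-\nu}{i-\nu}}{\binom ki}\,K_{i/2}(a). \tag{1}$$

The two estimators share the following properties.

* **(K1)** $K(a)$ is the average of $\prod_c\vartheta_c^{a(c)}$ under a prior on probability vectors $\vartheta$ that is invariant under renaming the symbols.
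* **(K2)** $K\ge K_{k/2}/k$. On vectors with all entries positive, $K$ is a fixed multiple of $K_{k/2}$.

Pad the input by setting $x_t=\#$, a new symbol, for $t\le0$. A time $t\ge1$ *visits* a string $s$ if the input up to time $t$ ends with $s$. Let $a_s$ count the outputs at the visits so far. Put $W(s)=K(a_s)$ if $|a_s|\le1$, and otherwise

$$W(s)=\alpha K(a_s)+(1-\alpha)\prod_{x\in\Sigma_{in}\cup\{\#\}}W(xs). \tag{2}$$

Equ. (2) then holds for $|a_s|\le 1$ as well. By induction, for a fixed input, $W(s)$ is a probability distribution on the outputs at the visits to $s$, and it is invariant under renaming the symbols.

Let $P_t$ be the value of $W$ at the empty string after $t$ pairs. The prediction of the infinite mixture for $y_t$ is $P_t/P_{t-1}$. Indeed, dividing Equ. (2) at two consecutive times gives the recursion of [9, Equ. (3)], with posterior weight $\alpha K(a_s)/W(s)$.

To *evaluate the mixture to $b$ bits* is to output all $n$ ratios $P_t/P_{t-1}$, each within a factor $1\pm2^{-b}$. We always assume $b\ge\log n$, and we measure time on a RAM with $O(\log n)$-bit words.

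## 3 A Quadratic Lower Bound

In the *Orthogonal Vectors* problem (OV) we are given sets $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ of $m$ vectors each. We must decide whether some $u\in\mathcal A$ and $v\in\mathcal B$ are orthogonal. The *OV conjecture* says that for every $\delta>0$ there is a $D\ge1$ such that no bounded-error randomized algorithm solves the case $d=\lceil D\log m\rceil$ in time $O(m^{2-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis [13].

We now turn an OV instance into samples for the mixture. Each vector of $\mathcal A$ will occupy a range of depths on one branch. Each vector of $\mathcal B$ will occupy a range of times.

### The alphabet

Choose an integer $r\ge2$. Split the coordinates into $r$ groups of size $\lceil d/r\rceil$, padding with zeros. A *key* is a pair $(i,w)$, where $i$ is a group and $w$ is a bit pattern for that group. Each key $c$ supplies two output symbols, $c^-$ and $c^+$, so

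$$k=2r\,2^{\lceil d/r\rceil}.$$

We assume $k_0\le k\le m$ for a sufficiently large constant $k_0$. Fix a *standard order* of the symbols that lists them in pairs $c^-,c^+$.

For $u\in\mathcal A$, let $S_u$ be the set of keys $(i,w)$ such that $w$ is orthogonal to the $i$th group of $u$. For $v\in\mathcal B$, let $c_i(v)$ be the key formed by $i$ and the $i$th group of $v$. Then $u$ and $v$ are orthogonal exactly when $c_1(v),\dots,c_r(v)$ all belong to $S_u$.

### The input

Fix an even constant $R\ge4$ with $\alpha(1-\alpha)\cdot1\cdot3\cdots(2R-1)\ge2$. Let $L=Amk\lceil\log k\rceil$ for a large integer constant $A$, and let $n=(R+k)L+km$. The input is

$$x=(1\,0^{L-1})^R\;0^{\,n-RL}.$$

*Column $j$* consists of the outputs at the times that visit $10^j$. Every output belongs to exactly one column. Columns $0,\dots,L-1$ contain $R$ outputs each, and later columns contain one. The string $0^j$ sees exactly the columns numbered $j$ or more.

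Define the *gain* of a column $j$ of size $n_j$, and the accumulated gain, by

$$g_j=(1-\alpha)k^{n_j}W(10^j),\qquad \pi_j=\prod_{i<j}g_i .$$

For $j\ge L$ the gain is $1-\alpha$.

Consider a time $t\ge RL$, at which there are $J=L+t-RL$ columns. Let $a_j$ count the outputs in columns $j,\dots,J-1$, and put $\Phi(a)=k^{|a|}K(a)$. Unrolling Equ. (2) along the strings $0^j$ gives

$$k^tP_t=\alpha\sum_{j<J}\pi_j\Phi(a_j)+\pi_J. \tag{3}$$

We control the weights $\pi_j$ with two kinds of columns of size $R$. An *up column* repeats one symbol $R$ times. A *down column* contains $R$ distinct symbols.

**Lemma 3.1** *All up columns have the same gain, which lies in $[1,k^R]$. All down columns have the same gain, which lies in $[k^{-2},1-\alpha/2]$.*

*Proof.* For $j<L$, the $R$ occurrences of $10^j$ are preceded by $\cdots\#\#(10^{L-1})^i$, for $0\le i<R$. These histories do not depend on $j$. By invariance under renaming, the gain depends only on the kind of the column.

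We use $\alpha K(a_s)\le W(s)\le1$. For the add-½ estimator, $k^RK(Re_c)$ tends to $1\cdot3\cdots(2R-1)$ as $k$ grows. For the sub-alphabet estimator, the term $i=1$ of Equ. (1) gives $K(Re_c)\ge k^{-2}$. This proves the bounds for up columns.

For a down column, (K2) gives $W\ge(\alpha/k)\prod_{i<R}(k+2i)^{-1}$. All sequences of $R$ distinct symbols have the same probability, so $W\le\prod_{i<R}(k-i)^{-1}$. The remaining bounds follow for $k\ge k_0$. ∎

### The outputs

We fill the first $L$ columns in order. For each $u\in\mathcal A$ we write a *block* containing one up column for every symbol, in three parts:

1. $c^-,c^+$ for each key $c\notin S_u$ in turn;
2. $c^-$ for all $c\in S_u$;
3. $c^+$ for all $c\in S_u$.

After each up column we insert down columns for as long as the accumulated gain exceeds 1. Successive down columns take successive groups of $R$ symbols from the cyclically repeated standard order. Each therefore consists of complete pairs $c^-,c^+$.

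For this rule it suffices to know the accumulated gain within a factor 2. The two gains can be computed accurately enough from Equ. (2) with $O(L)$ operations on $O(\log n)$-bit floating-point numbers.

By Lemma 3.1, each up column is followed by $O(\log k)$ down columns. We choose $A$ so that the $m$ blocks use at most $L/2$ columns, and fill the rest of the first $L$ columns with further down columns. Then

$$\pi_j\le2k^R\ \text{ always},\qquad \pi_j\ge\frac1{2k^2}\ \text{ if column $j$ is an up column},\qquad \pi_j\le2(1-\alpha/2)^{L/2}\ \text{ if } j\ge L. \tag{4}$$

The outputs after time $RL$ begin with $L$ copies of the standard order. The rest depends on a sign vector $\sigma\in\{-1,+1\}^r$. For each $v\in\mathcal B$ we write a permutation of the alphabet that starts with

$$c_1(v)^{\sigma_1},\dots,c_r(v)^{\sigma_r}.$$

This defines $2^r$ samples. Let $t(v)$ be the time just after these $r$ symbols, and let $Z_\sigma(v)$ be the value of Equ. (3) at that time. For $j<L$ we then have

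$$a_j=a_j^0+\sum_{i=1}^r e_{c_i(v)^{\sigma_i}},$$

where $a_j^0$ does not depend on $\sigma$, because all earlier permutations are complete.

### Reading off the answer

Let $\Phi_0=\Phi(L,\dots,L)$ and $\varepsilon=n^{-(r+R+5)}$.

**Lemma 3.2** *At time $t(v)$, both $\Phi(a_j)$ and $\Phi(a_j^0)$ are $\Theta(\Phi_0)$, uniformly over $j<L$. The terms of Equ. (3) with $j\ge L$, together with $\pi_J$, sum to at most $\varepsilon\Phi_0$.*

*Proof.* By (K2), when all entries of $a$ are positive,

$$\frac{\Phi(a+e_c)}{\Phi(a)}=\frac{a(c)+1/2}{|a|/k+1/2}. \tag{5}$$

Let $a$ be $a_j$ or $a_j^0$, with $j<L$. Its entries are at least $L$. They differ by at most $R+2$: the up columns contribute at most $R$, the down columns at most 1, and the last permutation at most 1. Also $|a|-kL\le RL+km=O(L)$.

We can therefore reach $a$ from $(L,\dots,L)$ by $O(L)$ unit steps, keeping all entries within $R+2$ of each other. By Equ. (5), each step multiplies $\Phi$ by $1\pm O(1/L)$. This proves the first claim.

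For $j\ge L$, the vector $a_j$ counts a contiguous piece of a sequence of permutations, so its entries differ by at most 2. Let $\mu$ be its least entry. By (K1) and the inequality of arithmetic and geometric means, $K(a_j)\le k^{-k\mu}$. Hence $\Phi(a_j)\le k^{2k}$. By Equ. (4), the terms in question sum to at most $2(n+1)k^{2k}(1-\alpha/2)^{L/2}$. On the other hand, (K2) gives

$$\Phi_0\ge\frac1k\prod_{\mu=0}^{L-1}\left(\frac{\mu+1/2}{\mu+3/2}\right)^k=\frac{1}{k(2L+1)^k}.$$

Since $r\le k\le m$, the ratio of the sum to $\varepsilon\Phi_0$ is at most $2^{O(k\log m)-\Omega(mk)}\le1$. ∎

Now form the signed average

$$\Delta(v)=2^{-r}\sum_\sigma\sigma_1\cdots\sigma_r\,Z_\sigma(v).$$

**Lemma 3.3** *If $v$ is orthogonal to some $u\in\mathcal A$, then $\Delta(v)\ge2n^{-r-2}\Phi_0$. Otherwise $|\Delta(v)|\le\varepsilon\Phi_0$.*

*Proof.* Write $c_i=c_i(v)$. These keys are distinct, so for $j<L$, Equ. (5) gives

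$$\Phi(a_j)=\Phi(a_j^0)\,\frac{k^r\prod_i\bigl(a_j^0(c_i^{\sigma_i})+1/2\bigr)}{(|a_j^0|+k/2)_r}.$$

The signed average factors over $i$. Up to the error $\varepsilon\Phi_0$ from Lemma 3.2, $\Delta(v)$ equals

$$\alpha\sum_{j<L}\frac{\pi_j\Phi(a_j^0)\,(k/2)^r}{(|a_j^0|+k/2)_r}\;\prod_{i=1}^r\bigl(a_j^0(c_i^+)-a_j^0(c_i^-)\bigr). \tag{6}$$

Call a key $c$ *open at $j$* if, in some block, the up column of $c^-$ has index less than $j$ and that of $c^+$ has index at least $j$. Down columns, complete blocks and complete permutations contain $c^-$ and $c^+$ equally often. Thus $a_j^0(c^+)-a_j^0(c^-)$ is $R$ if $c$ is open at $j$, and zero otherwise. In particular, all terms of (6) are nonnegative.

In the first part of a block at most one key is open at a time. As $r\ge2$, a nonzero term requires $c_1,\dots,c_r\in S_u$ for some $u$. This proves the second claim.

Conversely, suppose that all the $c_i$ belong to $S_u$. Let $j$ be the first up column in the third part of the block of $u$. All the $c_i$ are open at $j$, and the denominator in (6) is at most $(2n)^r$. By Equ. (4) and Lemma 3.2, this term is $\Omega(k^{-2}n^{-r}\Phi_0)$. Since $k\le n/m$ and $m$ is large, it exceeds $3n^{-r-2}\Phi_0$. ∎

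**Lemma 3.4** *If $r\ge2$ and $k_0\le k\le m$, then OV reduces to $2^r$ evaluations of the mixture to $\lceil(r+R+5)\log n\rceil$ bits. The samples have binary inputs, $k$ output symbols and length $n=O(mk^2\log k)$. The reduction takes time $2^rn(r\log n)^{O(1)}$.*

*Proof.* Prefix products of the approximate predictions give every $Z_\sigma(v)$ within a factor $1\pm2n\varepsilon$. By Equ. (4) and Lemma 3.2,

$$Z_\sigma(v)=O(Lk^R\Phi_0)\le n^{R+1}\Phi_0.$$

With $O(r\log n)$-bit floating-point arithmetic we therefore obtain every $\Delta(v)$ within $3n^{-r-3}\Phi_0$. We compute $\Phi_0$ from its product formula. By Lemma 3.3, comparing each estimate with $n^{-r-2}\Phi_0$ decides the instance. ∎

**Theorem 1** *Assume the OV conjecture, and fix $\alpha$ and either estimator. For every $\delta\in(0,1)$ there is a constant $C$ such that no bounded-error randomized algorithm evaluates the mixture on binary inputs in time $O(n^{2-\delta})$ in either of these settings:*

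*(a) $k\le n^\gamma$ and $b=\lceil(C/\gamma)\log n\rceil$, for any fixed $\gamma\in(0,1]$;*

*(b) $k\le C\log n$ and $b=\lceil\log^2n\rceil$.*

*Proof.* Take the constant $D$ that the conjecture supplies for $\delta/2$, and let $m$ be large. We run the supposed algorithm $O(r)$ times on each sample and take coordinatewise medians. All $2^r$ evaluations are then correct with probability at least $2/3$.

For (a), take $r=\lceil40D/(\gamma\delta)\rceil$. Then $k=\Theta(m^{D/r})$, so $k_0\le k\le m^{\gamma\delta/20}\le n^\gamma$ and $n\le m^{1+\delta/4}$. Also $r+R+5\le C/\gamma$ for a constant $C$ independent of $\gamma$. Lemma 3.4 solves OV in time $O(m^{(1+\delta/4)(2-\delta)})=O(m^{2-\delta/2})$, a contradiction.

For (b), take $r=\lfloor(\delta/4)\log m\rfloor$. Then $k=\Theta(\log m)$, $n=m(\log m)^{O(1)}$ and $r+R+5\le\log n$. The total time is $m^{\delta/4+2-\delta}(\log m)^{O(1)}$, again a contradiction. ∎

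## 4 An Online Algorithm

We now describe an algorithm that is fast whenever the alphabet or the precision falls sufficiently below the levels in Theorem 1. We assume that $n$ is known and that input symbols fit in a machine word.

### Decomposing the tree into paths

We maintain the compacted trie of the strings $x_tx_{t-1}\cdots x_1\#$, keeping the root as a node. Each step adds one leaf and subdivides at most one edge. These changes, and the string depths of the nodes, can be found online in total time $O(n\log n)$ [3].

A node $v$ represents the $\ell$ strings on its incoming edge, which share a count vector $a_v$. For the root, $\ell=1$. Let $W_v$ be the value of $W$ at the shortest of these strings. At a leaf $W_v=K(a_v)$. At any other node, Equ. (2) gives

$$W_v=\bigl(1-(1-\alpha)^\ell\bigr)K(a_v)+(1-\alpha)^\ell\prod_{w\text{ child of }v}W_w .$$

The *preferred* child of a node is the one that contains its most recent leaf. Preferred edges divide the trie into paths, each ending at a leaf. Number the nodes of a path from the top, so that their counts satisfy $a_1\ge a_2\ge\cdots$ coordinatewise. The value at the top is

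$$\sum_i p_i\,q_1\cdots q_{i-1}\,K(a_i). \tag{7}$$

Here $p=1-(1-\alpha)^\ell$, and $q$ is $(1-\alpha)^\ell$ times the product of the values of the non-preferred children. At the leaf $p=q=1$.

Step $t$ proceeds as follows.

1. Insert the new leaf with count zero. A subdividing node joins the path of the node below it, and the coefficients of both are set accordingly.
2. Climb to the root, one path at a time. Wherever the preferred child changes, cut the old path, evaluate (7) on the lower piece, and update $q$.
3. Join the upper pieces into a path from the root to the new leaf.
4. Add $y_t$ to all counts on this path, and evaluate (7) to obtain $P_t$.

The stored value of a non-preferred child stays correct, since no leaf is added below it. Each node keeps these values in a balanced product tree.

Counts are not stored explicitly. We keep an Euler tour of the trie in a balanced tree and, for each output symbol, a balanced tree of its leaves in tour order. Any $a_v(c)$ or $|a_v|$ is then available in time $O(\log^2n)$.

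To count the cuts, consider any rooted tree with numbered leaves. A *switch* at $v$ is a pair of leaves that are consecutive in number among the leaves below $v$ and lie below different children of $v$. The next lemma is the usual smaller-half argument.

**Lemma 4.1** *A tree with $N$ leaves has at most $2N\log N$ switches.*

*Proof.* Every switch at $v$ involves a leaf outside the child of $v$ with the most leaves. Each such leaf is in at most two switches at $v$. A leaf is in this position at no more than $\log N$ ancestors, since the number of leaves at least doubles at each. ∎

Each change of preferred child is a switch in the final trie. The whole run therefore uses $O(n\log n)$ cuts, joins, coefficient changes and evaluations.

### Evaluating a path

We first take $K=K_\kappa$ with $\kappa\ge1/2$. Each path is stored at the leaves of an AVL tree of height less than $H=O(\log n)$. A node of this tree is a *segment* of the path. A cut, join or coefficient change alters $O(\log n)$ segments, which we regard as *new*.

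Suppose that all symbols added during the life of a segment belong to an *active set* $\Gamma$, common to the segments of a path. In this section $\Gamma=\Sigma_{out}$. Let $z$ be a vector of variables with $z_c=0$ outside $\Gamma$. For $a\le a'$ put

$$V_{a,a'}(z)=\prod_c\prod_{i=a(c)}^{a'(c)-1}(i+\tfrac12+z_c),\qquad U_{a,a'}(z)=\prod_{i=|a|}^{|a'|-1}(i+\kappa+|z|).$$

Then $K_\kappa(a'+z)=K_\kappa(a+z)V_{a,a'}(z)/U_{a,a'}(z)$. For a segment $I$ with top count $a^+$ and bottom count $a^-$, define $Q_I=\prod_{i\in I}q_i$ and

$$F_I(z)=\sum_{i\in I}p_i\Bigl(\prod_{j\in I,\,j<i}q_j\Bigr)V_{a^-,a_i}(z)\,U_{a_i,a^+}(z).$$

This polynomial has nonnegative coefficients. The value (7) of the segment is $F_I(0)K_\kappa(a^-)/U_{a^-,a^+}(0)$. Adding a vector $h$ to all counts replaces $F_I(z)$ by $F_I(z+h)$. If $I$ has upper child $I'$ and lower child $I''$, then

$$F_I=V_{a^-(I''),\,a^-(I')}\,F_{I'}+Q_{I'}\,U_{a^+(I''),\,a^+(I')}\,F_{I''}. \tag{8}$$

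Let $\omega(i)=2^{1-\lfloor\log(i+1)\rfloor}$, so that $2/(i+1)\le\omega(i)<4/(i+1)$. The *slope* $\lambda(I)$ is the sum of $\omega(i)$ over the nonconstant linear factors of $V_{a^-,a^+}U_{a^-,a^+}$, where $i$ is the index of the factor. Write $\preceq$ for coefficientwise inequality. Each such factor is $\preceq$ its constant term times $e^{\omega(i)|z|}$, and hence

$$F_I(z)\preceq F_I(0)\,e^{\lambda(I)|z|}. \tag{9}$$

Disjoint segments of a path use disjoint ranges of indices. The slopes of all segments of a path therefore sum to $O(|\Gamma|\log^2n)$.

Fix a degree $r\ge1$ and a power of two $\theta\le1/2$. Each segment stores $Q_I$, a polynomial $f_I$ of degree at most $r$, and a *radius* $\rho_I$. It also records its active bottom counts at its last refresh, from which we recover the vector $h_I$ added since. It is *stale* if $|h_I|>\rho_I$.

A segment consisting of one node has $f_I=p$ and $\rho_I=\infty$. To *refresh* a longer segment, first refresh its new or stale children. Next substitute $f_{I'}(z+h_{I'})$ and $f_{I''}(z+h_{I''})$ into Equ. (8), and let $f_I$ be the result truncated to degree $r$. Finally set

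$$\rho_I=\min\Bigl\{\rho_{I'},\ \rho_{I''},\ \Bigl\lfloor\frac{\theta}{H\lambda(I)}\Bigr\rfloor\Bigr\},$$

where the last entry is infinite if $\lambda(I)=0$. To evaluate a path, refresh its root segment and use $f_I(0)$ in place of $F_I(0)$.

**Lemma 4.2** *In exact arithmetic, each evaluation of (7) has relative error at most $H\theta^{r+1}$. A sequence of $n$ additions and $N\ge n$ other path operations takes*

$$\frac N\theta\binom{|\Gamma|+r}{r}^2(|\Gamma|\,r\log n)^{O(1)}$$

*arithmetic operations.*

*Proof.* We claim that just after a refresh, a segment of height $j$ satisfies $0\preceq f_I\preceq F_I$ and

$$f_I(z)\ge(1-j\theta^{r+1})F_I(z)\qquad\text{for } z\ge0,\ |z|\le(H-j)\rho_I .$$

The first property is preserved by nonnegative shifts, by Equ. (8) and by truncation. For the second, a child $I'$ is not stale when it is used, so $|z+h_{I'}|\le(H-j+1)\rho_{I'}$. By induction, the relative error before truncation is at most $(j-1)\theta^{r+1}$. Since $\lambda(I)|z|\le\theta$, Equ. (9) bounds the discarded terms by $F_I(0)\sum_{i>r}\theta^i/i!\le\theta^{r+1}F_I(z)$. This proves the claim and the error bound.

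Every refresh is due to an evaluation, a new segment or a stale segment. The first two causes account for $O(N\log n)$ refreshes. To count the third, let each addition pay every segment of its path the slope of that segment just before the addition. The total payment is $O(n|\Gamma|\log^2n)$.

Suppose that $I$ becomes stale. Trace the minimum that defined $\rho_I$ back to the refresh of a segment $I^*\subseteq I$ at which $\rho_I=\lfloor\theta/(H\lambda^*)\rfloor$, where $\lambda^*$ was the slope of $I^*$. Every segment in this chain had radius $\rho_I$ and was not stale when its parent used it. So, as long as $I$ is not stale, $I^*$ has received at most $H\rho_I\le1/\lambda^*$ symbols since that refresh.

Every term $\omega(i)$ of $\lambda^*$ satisfies $1/\lambda^*\le1/\omega(i)\le i+1$. Its index has therefore grown by at most $i+1$, and the term has at most halved. Thus $\lambda(I)\ge\lambda^*/2$ before each of the $\rho_I+1$ additions that make $I$ stale. These additions pay $I$ more than $\theta/(2H)$. It follows that segments become stale $O(n|\Gamma|\log^3n/\theta)$ times in all.

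It remains to bound the cost of one refresh. We tabulate rising factorials and prefix sums of $\omega$. We also tabulate the truncated univariate products of $(i+\frac12+w)$ and of $(i+\kappa+w)$ over dyadic ranges of $i$. The truncations of $U$ and $V$ then take $(|\Gamma|r\log n)^{O(1)}$ polynomial multiplications. Each polynomial has at most $\binom{|\Gamma|+r}{r}$ coefficients, and direct multiplication and shifting give the stated bound. ∎

**Theorem 2** *For either estimator and every integer $r\ge1$, a deterministic online algorithm computes the predictions for all $k$ symbols to $b$ bits, before each output is revealed, in total time*

$$n\,2^{O(b/r)}\binom{k+r}{r}^2(krb)^{O(1)} .$$

*Proof.* Apply Lemma 4.2 with $\theta=2^{-\lceil4b/r\rceil}$. For the sub-alphabet estimator, keep one copy of the structure for each $\kappa=i/2$, $1\le i\le k$. The number $\nu$ of positive counts is monotone along a path. To evaluate the path, cut it by binary search into at most $k$ pieces of constant $\nu$. Evaluate the pieces, combine them using the weights of Equ. (1) and the products $Q_I$, and join them again.

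To predict before $y_t$ is revealed, keep for each symbol $y$ further copies in which all counts are increased by $e_y$ and the coefficients $p,q$ are unchanged. After item 3 of the step, the root path in these copies gives the value that $P_t$ would take if $y_t=y$.

We now bound the errors. Expression (7) is multilinear, with nonnegative coefficients, in the stored values of non-preferred children. Their errors, measured on a logarithmic scale, therefore at most add. These children have disjoint sets of leaves. By induction, the error for a subtree is at most its number of leaves times the error of one evaluation. The truncation error in $P_t$ is thus $O(nH2^{-4b})=o(2^{-b})$.

Finally, the refresh schedule depends only on the counts. All other computations add, multiply or divide nonnegative numbers, if we tabulate $p$ as $\alpha\sum_{i<\ell}(1-\alpha)^i$. Through the $H$ levels of a path, the relative rounding error is at most the machine precision times a polynomial in $n$ and $\binom{k+r}{r}$. Across paths it adds as above. Mantissas of $O(b+r\log k)$ bits therefore suffice. ∎

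After normalization, these predictions increase the total logarithmic loss by $O(n2^{-b})$. With $b\ge2\log n$, any loss bound for the mixture is preserved up to $O(1/n)$.

## 5 Tightness and an Application to Compression

We first compare the two theorems. Taking $r=\lceil\sqrt{b/\log k}\,\rceil$ in Theorem 2 and using $\binom{k+r}{r}\le(k+1)^r$ gives the running time

$$n\,2^{O(\sqrt{b\log k})}.$$

For $k\le n^\gamma$ and $b=\beta\log n$ with $\beta\ge1$, this is $n^{1+O(\sqrt{\beta\gamma})}$. The optimal exponent therefore tends to 1 as $\beta\gamma\to0$. Under the OV conjecture, Theorem 1(a) excludes every exponent below 2 once $\beta\gamma$ is large enough.

Both parameters of Theorem 1(b) also have the right order. If $k=O(\log n)$ and $b=o(\log^2n)$, take $r=\lceil\sqrt b\,\rceil$. If $k=o(\log n)$ and $b=O(\log^2n)$, take $r=\lceil b/k\rceil$. In each case $b/r$ and $\log\binom{k+r}{r}$ are $o(\log n)$, so the time is $n^{1+o(1)}$.

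The hard samples of Section 3 attach constantly changing outputs to a highly repetitive input. In compression the input is the output delayed by one step, and a counting argument limits how often this can happen. The argument is a relative of the bound on irreducible common-prefix lengths in [5].

**Theorem 3** *Suppose that $x_t=y_{t-1}$ for all $t\ge2$. Then the mixture with the add-½ estimator can be evaluated to $b$ bits in deterministic time $nb^{O(1)}$, for every $k\le n$. The value $P_t/P_{t-1}$ is output as soon as $y_t$ is read.*

*Proof.* All nodes of a preferred path were last visited at the same time. Let the active set of the path consist of the single symbol that was output at that time. Each node also stores $G=\prod_{c\notin\Gamma}(1/2)_{a(c)}$. This supplies the inactive factors of $V$ and of $K_{k/2}$ in constant time. A subdividing node copies $G$ from the node below it, and a new leaf has $G=1$.

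Before joining the upper pieces at time $t$, we convert every piece whose active symbol differs from $y_t$. At each of its nodes we update $G$ by one multiplication and one division, and we declare all its segments new. Lemma 4.2 then applies with $|\Gamma|=1$, counting each converted node as one operation. We take $r=b$ and $\theta=1/16$. The error analysis of Theorem 2 applies, since each $G$ undergoes $O(n)$ roundings in addition to those of the tabulated factors. It remains to count the conversions.

A conversion at time $t$ identifies a string $s$, free of $\#$, whose previous visit $t'$ had $y_{t'}\ne y_t$. Put $y_0=x_1$, and consider the trie of the suffixes $y_i\cdots y_n\#$ for $0\le i\le n$, with leaves numbered by $i$. A visit to $s$ at time $t$ is an occurrence of $s$ that starts at position $t-|s|$ and is followed by $y_t$. The leaves $t'-|s|$ and $t-|s|$ therefore form a switch at $s$. Distinct conversions give distinct switches, so Lemma 4.1 bounds their number by $O(n\log n)$. ∎

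For example, take $\sqrt n$ output symbols, the add-½ estimator and $b=\beta\log n$ for a large constant $\beta$. Context tree weighting can then be evaluated in time $n(\log n)^{O(1)}$. Under the OV conjecture, the same recursion driven by a separate binary input cannot be evaluated in time $O(n^{1.99})$.
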